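# Data processing and measures of information under concepts of independence for credal sets

Claude

*Autonomous unpublished manuscript*

*Keywords:* Credal sets; Strong independence; Epistemic irrelevance; Blackwell sufficiency; Mutual information

**Abstract.** We ask whether the concepts of conditional independence used for credal sets obey a data processing inequality, and whether some analogue of mutual information stands behind them. We work with finite spaces, closed convex credal sets with positive lower probabilities, and any concept that lies between conditional strong products and epistemic irrelevance. This covers strong, Kuznetsov, epistemic, confirmational and type-5 independence. We show that two conditionally independent processing steps lead from one observation to any other with the same prior whose posteriors lie in the relative interior of the convex hull of the original posteriors. No number of steps leaves that hull. Thus an almost useless precise observation can be processed, through one imprecise bit, into an almost perfect one. It follows that no nonnegative real-valued measure of information satisfies the chain rule and vanishes exactly under one of these concepts. Among the measures that are monotone and ignore independent observations, we characterize the continuous ones and, for a precise prior, the additive ones.

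## 1. Introduction

In this paper we study how information behaves under the concepts of conditional independence that have been proposed for sets of probability measures. Cozman [5] has compared these concepts through their graphoid properties. With closed convex sets and positive lower probabilities, epistemic irrelevance and its variants keep the "reverse" forms of Decomposition, Weak Union and Contraction [5,6].

For stochastic independence these three properties have a single explanation. Conditional mutual information is nonnegative, vanishes exactly under independence, and satisfies the chain rule [20]. The same facts yield the data processing inequality: if $Z$ is independent of $X$ given $Y$, and $W$ is independent of $X$ given $Z$, then $W$ says no more about $X$ than $Y$ does. As the three properties survive for credal sets, one may expect their explanation to survive too.

We show that it does not, and we determine what takes its place. Apart from the prior and from boundary cases, the only thing that limits repeated processing is the convex hull of the posteriors. The probabilities with which those posteriors occur play no role. This rules out every real-valued measure of information that has a chain rule and detects dependence. The results hold for all concepts in Section 3 of Ref. [5] except complete independence.

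Several particular anomalies are known. Conditioning may dilate a credal set [19], epistemic independence may violate d-separation [4], and common decision rules may refuse free information [3,12]. Blackwell's comparison of experiments has been extended to imprecise priors and likelihoods [14,15,21], but in that work the processing is done by ordinary Markov kernels. The closest order to the one we obtain is the weighted garbling order of Kim and Obara [13], which concerns precise experiments and is not derived from a concept of independence. We know of no earlier description of the order that credal independence itself generates.

Section 2 fixes terminology. Section 3 describes what chains of processing steps can achieve, and gives an exact criterion for precise observations of a binary variable when logical constraints are allowed. Section 4 deals with measures of information, and Section 5 concludes.

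## 2. Basics: credal sets, independence and signals

All variables have finitely many values. The variable of interest $X$ is fixed and has at least two values, and $\Delta$ is the simplex of its distributions. We write $\operatorname{conv}$ for convex hull and $\operatorname{ri}$ for relative interior, and we use elementary facts on the latter from Ref. [18, Section 6]. Distributions are compared by the $\ell_1$ distance, and sets by the corresponding Hausdorff distance.

A *credal set* is here a nonempty closed convex set of distributions. It is *precise* if it is a singleton. It is *positive* if each member gives positive probability to each combination of values. **Except in Section 3.3, all credal sets are positive.** Marginalization and conditioning are elementwise. Both preserve closedness and convexity, and both commute with taking convex hulls.

The *strong product* of two credal sets is $C\boxtimes M=\operatorname{conv}\{q\otimes m: q\in C,\ m\in M\}$. Its marginals are $C$ and $M$. Consider two conditions on a credal set $\mathbb K(W,X,Y)$:

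$$\mathbb K(X,W|y)=\mathbb K(X|y)\boxtimes\mathbb K(W|y)\quad\text{for all }y; \tag{1}$$

$$\mathbb K(X|w,y)\subseteq\mathbb K(X|y)\quad\text{for all }(w,y). \tag{2}$$

Say that a concept of independence of $X$ and $W$ given $Y$, symmetric or not, is *standard* if it is implied by (1) and it implies (2). The following concepts from Ref. [5] are standard.

- *Strong independence* asks that each $\mathbb K(X,W|y)$ be a convex hull of products. This follows from (1). It implies (2), because conditioning a mixture of products on $w$ gives a mixture of their first factors.
- *Regular-epistemic, regular-confirmational, type-5 and type-5 epistemic irrelevance* of $W$ to $X$ ask, for our credal sets, that $\mathbb K(X|B,y)=\mathbb K(X|y)$. Here $B$ ranges either over the values of $W$ or over all nonempty events about $W$. Condition (1) gives these equalities, also with $X$ and $W$ exchanged. So these concepts and their symmetrized versions are standard.
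- *Kuznetsov independence* asks that, given $y$, the interval of expectations of $f(X)g(W)$ be the product of the intervals for $f$ and $g$. This follows from (1). To get (2), let $g$ be the indicator of $w$ and let $f$ have lower expectation zero.

Complete independence asks that every member satisfy stochastic independence. It does not follow from (1), so it is not standard.

A *signal* is a credal set $\mathbb K(X,Y)$, where $Y$ is thought of as an observation. Signals that differ only in the names of the values of $Y$ are identified. The *prior* of the signal is $\mathbb K(X)$, its *posteriors* are the members of the sets $\mathbb K(X|y)$, and its *hull* is

$$H(\mathbb K)=\operatorname{conv}\bigcup_y\mathbb K(X|y).$$

This is a compact subset of $\operatorname{ri}\Delta$ that contains the prior. When a joint credal set is understood we write $H(Y)$, $H(W,Y)$, and so on. As $\mathbb P(X|w)$ is a mixture of the distributions $\mathbb P(X|w,y)$, we have

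$$H(W)\subseteq H(W,Y)\ \text{ always},\qquad H(W,Y)=H(Y)\ \text{ under (2)}. \tag{3}$$

## 3. Data processing

Fix a standard concept. Say that a signal $\mathbb K(X,Y)$ is *sufficient* for a signal $\mathbb K'(X,W)$ if both are marginals of a credal set in which $X$ and $W$ are independent given $Y$. A *chain* of length $n\ge1$ is a sequence of signals $\mathbb K_0,\dots,\mathbb K_n$, each sufficient for the next.

If $\mathbb K(X,Y)$ is precise, then (2) forces $\mathbb P(X|w,y)=\mathbb P(X|y)$ for every member of the joint set. Hence, between precise signals, sufficiency means that $W$ is a *garbling* of $Y$ by a positive kernel $\kappa$:

$$\mathbb P'(x,w)=\sum_y\mathbb P(x,y)\,\kappa(w|y).$$

Up to positivity this is Blackwell's relation [2]. One step between precise signals therefore brings nothing new. Two steps do.

### 3.1. Processing through one imprecise bit

**Example 1.** Let $X$ and $W$ take values $\pm1$, and let $p_u$ be the distribution on $\{-1,1\}$ with mean $u$. Fix $\varepsilon\in(0,1/4)$, and put $d=1-\varepsilon$ and $c=d^2$. Let $Y$ take values $-1,0,1$ with probabilities $\varepsilon,1-2\varepsilon,\varepsilon$, and let $\mathbb P(X|y)=p_{dy}$.

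For the first step, take $Z$ with values $0$ and $1$. For each $z\in\{0,1\}$ and $s\in\{-1,1\}$, extend $\mathbb P$ by

$$\mathbb P_{z,s}(Z=z|x,y)=(1-\varepsilon)\,\mathbb I_{\{y=s\}}+\varepsilon^2 .$$

In the convex hull of these four distributions, $\mathbb K(X,Z|y)$ is a strong product for each $y$. Under $\mathbb P_{z,s}$ the variable $X$ is uniform, the event $\{Z=z\}$ has probability $\varepsilon$, and $X$ has distribution $p_{cs}$ given this event.

For the second step, put $\pi_{s,t}=p_{cs}\otimes p_{dt}$ for $s,t\in\{-1,1\}$, and

$$R=(1/2-\varepsilon)(\pi_{1,1}+\pi_{-1,-1})+\varepsilon(\pi_{1,-1}+\pi_{-1,1}).$$

For each $(z,s,t)$ define a distribution for $(X,W,Z)$ by placing the measure $\varepsilon\pi_{s,t}$ on $\{Z=z\}$ and the measure $R-\varepsilon\pi_{s,t}$ on $\{Z=1-z\}$. Take the convex hull of these eight distributions. Its marginal for $(X,Z)$ is the one produced in the first step. Each $R-\varepsilon\pi_{s,t}$ is a nonnegative combination of the four products. Hence, for both values of $z$, the set $\mathbb K(X,W|z)$ is the convex hull of those products, which is a strong product. Finally, $\mathbb K(X,W)=\{R\}$.

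We thus have a chain of length two between precise signals, for every standard concept. The best guess of $X$ from $Y$ is right with probability $1/2+\varepsilon-\varepsilon^2$. However, $W=X$ with probability $(1+d^3(1-4\varepsilon))/2$. For $\varepsilon=1/100$, processing has raised the accuracy from less than $51\%$ to more than $96\%$. □

In this example each conditional credal set $\mathbb K(X,W|z)$ is determined by the members that regard $z$ as rare. The members that regard $z$ as common carry the dependence, and their conditionals are hidden inside that set. The same device works in general, even when the joint credal set of the other variables is prescribed.

**Theorem 1.** *Let $\mathbb K(W,X,Y)$ be a positive credal set with $H(W)\subseteq\operatorname{ri}H(Y)$. Then it is the marginal of a positive credal set $\mathbb K^*(W,X,Y,Z)$, with $Z$ binary, such that all sets $\mathbb K^*(X,Z|y)$ and $\mathbb K^*(X,W|z)$ are strong products.*

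**Proof.** Let $T$ be the convex hull of all products $q\otimes m$, where $q\in H(Y)$ and $m$ is any distribution for $W$. Equivalently, $T$ consists of the distributions $R(X,W)$ such that each $R(\cdot,w)$ lies in the cone generated by $H(Y)$. Thus $\operatorname{ri}T$ consists of those $R$ with $R(w)>0$ and $R(X|w)\in\operatorname{ri}H(Y)$ for all $w$.

By hypothesis, the compact set $\mathbb K(X,W)$ lies in $\operatorname{ri}T$. So there is $r>0$ such that the set $N$ of points in the affine hull of $T$ at distance at most $r$ from $\mathbb K(X,W)$ also lies in $\operatorname{ri}T$.

For small $\eta>0$, let $G_\eta$ be the set of functions $g(Y)$ with values in $[\eta,1]$. Let $M_\eta$ be the set of distributions for $W$ with all probabilities at least $\eta$. Put

$$\mathbb P_g(x)=\frac{\sum_y\mathbb P(x,y)g(y)}{\mathbb E_{\mathbb P}[g]},\qquad C_\eta=\operatorname{conv}\{\mathbb P_g:\mathbb P\in\mathbb K,\ g\in G_\eta\}\subseteq H(Y).$$

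The convex sets $C_\eta\boxtimes M_\eta\subseteq T$ grow as $\eta$ decreases. If $g$ equals $1$ at $y$ and $\eta$ elsewhere, then $\mathbb P_g\to\mathbb P(X|y)$ as $\eta\to0$. Hence the union of these sets is convex and dense in $T$, so it contains $\operatorname{ri}T$. The compact set $N$ lies in a polytope whose vertices are in $\operatorname{ri}T$. We can therefore fix $\eta$ so that

$$N\subseteq C_\eta\boxtimes M_\eta. \tag{4}$$

Choose $\delta>0$ smaller than every lower probability $\underline{\mathbb P}(w,x,y)$ and such that $2\delta/(1-\delta)\le r$. For each $\mathbb P\in\mathbb K$, $g\in G_\eta$, $m\in M_\eta$ and $z\in\{0,1\}$, define

$$\begin{aligned}\mathbb Q(w,x,y,z)&=\delta\,\mathbb P(x,y)g(y)m(w),\\ \mathbb Q(w,x,y,1-z)&=\mathbb P(w,x,y)-\delta\,\mathbb P(x,y)g(y)m(w).\end{aligned}$$

These distributions are positive and form a compact set. Let $\mathbb K^*$ be their convex hull. Its marginal for $(W,X,Y)$ is $\mathbb K$.

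First condition on $y$. Then $\mathbb Q(X,Z|y)$ is the product of $\mathbb P(X|y)$ with the distribution that gives probability $\delta g(y)$ to $z$. The first factor depends only on $\mathbb P$ and the second only on $(g,z)$, and all pairs occur. So $\mathbb K^*(X,Z|y)$ is a strong product.

Now condition on $Z$. With $a=\delta\,\mathbb E_{\mathbb P}[g]\le\delta$ we have

$$\mathbb Q(X,W|z)=\mathbb P_g\otimes m,\qquad \mathbb Q(X,W|1-z)=\frac{\mathbb P(X,W)-a\,\mathbb P_g\otimes m}{1-a}.$$

The distributions of the first kind have convex hull $C_\eta\boxtimes M_\eta$. A distribution of the second kind is an affine combination of points of $T$, at distance at most $2\delta/(1-\delta)$ from $\mathbb P(X,W)$. It belongs to $N$, and by (4) to $C_\eta\boxtimes M_\eta$. Both values of $Z$ occur in the role of $z$. Hence $\mathbb K^*(X,W|z)=C_\eta\boxtimes M_\eta$ for both. □

### 3.2. Chains of sufficient signals

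We have:

**Theorem 2.** *For every standard concept and all signals $\mathbb K$ and $\mathbb K'$:*

- *If there is a chain from $\mathbb K$ to $\mathbb K'$, then the priors are equal and $H(\mathbb K')\subseteq H(\mathbb K)$.*
- *If the priors are equal and $H(\mathbb K')\subseteq\operatorname{ri}H(\mathbb K)$, then there is a chain of length two from $\mathbb K$ to $\mathbb K'$ whose middle observation is binary.*
- *If $\mathbb K$ is precise, then the condition in the second item is also necessary for the existence of a chain of any length.*

**Proof.** The first item follows from (3), one step at a time.

For the second item, consider the distributions $\mathbb P(x,y)\mathbb P'(w|x)$ with $\mathbb P\in\mathbb K$, $\mathbb P'\in\mathbb K'$ and $\mathbb P(X)=\mathbb P'(X)$. Their convex hull is a positive credal set. Because the priors are equal, its marginals are $\mathbb K$ and $\mathbb K'$. Apply Theorem 1 to it.

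For the third item, let $\mathbb K_1(X,Z)$ follow $\mathbb K$ in the chain, and write $q_y=\mathbb P(X|y)$. By (2), each posterior of $\mathbb K_1$ has the form

$$\mathbb Q(X|z)=\sum_y\mathbb Q(y|z)\,q_y, \tag{5}$$

where $\mathbb Q$ is a member of the joint set. All weights are positive, so $H(\mathbb K_1)\subseteq\operatorname{ri}H(\mathbb K)$. Later steps cannot enlarge the hull. □

For finite precise experiments, inclusion of hulls is the weighted garbling order [13, Theorem 2]. Kim and Obara show that it amounts to ordinary garbling conditional on an event, which may be rare. The weights $g$ in our proof select posteriors in the same way. The difference is that a credal chain does not need the rare event to occur: the final signal is delivered with probability one.

Some small lower probability is still needed for a large gain.

**Proposition 1.** *Suppose a chain leads from a precise signal $\mathbb K(X,Y)$ to a precise signal $\mathbb K'(X,W)$, and every value of the observation produced by the first step has lower probability at least $\delta$. Then the Shannon mutual information of $X$ and $W$ is at most $1/\delta$ times that of $X$ and $Y$.*

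**Proof.** Let $\phi(q)$ be the Kullback–Leibler divergence of $q$ from the prior. It is convex and nonnegative, and mutual information is its mean value at the posterior. In (5) we have $\mathbb Q(y|z)\le\mathbb P(y)/\delta$. So $\phi\le\delta^{-1}\sum_y\mathbb P(y)\phi(q_y)$ on $H(\mathbb K_1)$, and hence on $H(\mathbb K')$. □

In Example 1 we have $\delta=\varepsilon$. The information in $Y$ is at most $2\varepsilon$ bits, while the information in $W$ tends to one bit as $\varepsilon\to0$. The bound is therefore asymptotically tight within a factor of two.

It is worth locating the source of the phenomenon. The usual proof that sufficiency is transitive joins two steps so that $W$ is irrelevant to $X$ given $(Y,Z)$, and then applies reverse Contraction and reverse Decomposition. Those properties are valid for epistemic irrelevance in our setting. What fails in Example 1 is the existence of such a joint credal set.

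It also matters that (1) looks at each conditional credal set separately. Suppose instead that each *joint* set must be the convex hull of distributions satisfying conditional stochastic independence (see Ref. [16] for such variants). This includes complete independence. Then, starting from a precise signal, every member of every later signal is a garbling of it, because garblings compose and form a convex set.

### 3.3. Chains with logical constraints

Positivity prevents a step from copying a value exactly. In this subsection only, we allow the joint sets and intermediate signals of a chain to have zeros, provided that all members of each set have a *common support*. Conditions (1) and (2) are then imposed for conditioning values of positive probability, and we assume that the concept still lies between them. The verifications in Section 2 are unchanged.

Let $\mathbb K=\{\mathbb P(X,Y)\}$ and $\mathbb K'=\{\mathbb P'(X,W)\}$ be positive precise signals with the same prior, and denote their posteriors by $q_y$ and $q'_w$. Let $\mu$ and $\nu$ be the distributions of $q_Y$ and $q'_W$, viewed as finitely supported measures on $\Delta$. Write $\sigma=\mu-\nu$. Let $\sigma_+$ and $\sigma_-$ be its positive and negative parts, with supports $S_+$ and $S_-$.

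**Theorem 3.** *For such signals, and chains with common supports:*

- *If there is a chain from $\mathbb K$ to $\mathbb K'$, then $S_-\subseteq\operatorname{conv}S_+$.*
- *If $S_-\subseteq\operatorname{ri}\operatorname{conv}S_+$ (in particular if $\sigma=0$), then there is a chain of length two.*
- *If $X$ is binary, a chain exists if and only if $\sigma=0$ or $\sigma$ is positive at both endpoints of its support.*

**Proof.** Necessity: It suffices to show that $\sigma(q^*)>0$ for each extreme point $q^*$ of $\operatorname{conv}(S_+\cup S_-)$. Choose a linear function $\ell$ that is injective on the union of the supports of $\mu$ and $\nu$, and whose maximum on $S_+\cup S_-$ is at $q^*$.

Let $Y=Y_0,\dots,Y_n=W$ be the observations in the chain. Call a value of $Y_{i-1}$ a *parent* of a value of $Y_i$ if the pair has positive probability in the $i$th joint set. The *ancestors* of a value $z$ are the values of $Y$ that lead to it through parents. Let $b(z)$ be the largest $\ell(q_y)$ among its ancestors.

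We claim that one of two cases holds for each $z$:

1. all ancestors of $z$ have the same posterior $q$, and $\mathbb K_i(X|z)=\{q\}$;
2. $\ell<b(z)$ throughout $\mathbb K_i(X|z)$.

This is clear for $i=0$. For $i>0$, Condition (2) and the common support make each posterior given $z$ a strictly positive mixture of posteriors given its parents. By induction, $\ell$ is at most $b(z)$ at each of them. If the mixture attains $b(z)$, then every parent $z'$ is in the first case with $b(z')=b(z)$. By injectivity of $\ell$, the value $z$ is then in the first case too. This proves the claim.

Now select successively one member of each joint set, so that consecutive members agree on their shared marginal. Form the Markov chain $(Y_0,\dots,Y_n)$ with the resulting distributions for consecutive pairs. In it, $(y,w)$ has positive probability exactly when $y$ is an ancestor of $w$. Put $U=\ell(q_Y)$ and $V=\ell(q'_W)$.

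Go through the values $s\ge\ell(q^*)$ of $U$ and $V$ in decreasing order. Suppose that $\{U=s'\}=\{V=s'\}$ almost surely for all $s'>s$. Then a value $w$ with $\ell(q'_w)=s$ has no ancestor with $\ell(q_y)>s$, so it is in the first case. Hence $\{V=s\}\subseteq\{U=s\}$ almost surely. If $s>\ell(q^*)$, the two events have the same probability, so they coincide and the induction continues. At $s=\ell(q^*)$ we obtain $\nu(q^*)\le\mu(q^*)$. These numbers differ, so $\sigma(q^*)>0$.

Sufficiency: We copy the common part $\rho=\min(\mu,\nu)$ and process the rest. Give $Z$ one value for each $q$ in the support of $\rho$. Define

$$R(w,x,y,q)=\rho(q)\,q(x)\,\frac{\mathbb P(y)}{\mu(q)}\,\frac{\mathbb P'(w)}{\nu(q)}\quad\text{if }q_y=q'_w=q,$$

and let $R$ be zero otherwise. If $\sigma=0$, this distribution gives the chain.

Otherwise let $a$ be the common mass of $\sigma_+$ and $\sigma_-$. Consider the precise signals

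$$\frac{\mathbb P(x,y)\,\sigma_+(q_y)}{a\,\mu(q_y)}\qquad\text{and}\qquad\frac{\mathbb P'(x,w)\,\sigma_-(q'_w)}{a\,\nu(q'_w)},$$

with null values discarded. They have the same prior because $\sum_q\sigma(q)q=0$. Their hulls are $\operatorname{conv}S_+$ and $\operatorname{conv}S_-$. Join them as in Theorem 2, and let $\mathbb K^*$ be given by Theorem 1, using two new values of $Z$.

The set $\{R+a\mathbb Q:\mathbb Q\in\mathbb K^*\}$ has a common support and has marginals $\mathbb K$ and $\mathbb K'$. Given $y$, each member makes $X$ and $Z$ independent, with $X$ distributed as $q_y$. Given $Z=q$, there is a single distribution for $(X,W)$, and it is a product. Given a new value of $Z$, we obtain the strong product from $\mathbb K^*$. So (1) holds in both steps.

Binary case: The set $\operatorname{conv}S_+$ is now an interval whose endpoints are not in $S_-$. Hence the two conditions coincide, and they reduce to the stated one. □

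By the first item, chains in both directions force $\mu=\nu$. So a gain such as the one in Example 1 can never be undone and repeated.

The binary criterion has a familiar form. With prior $p$,

$$\sum_y\mathbb P(y|x_1)^\alpha\,\mathbb P(y|x_0)^{1-\alpha}=\sum_q\mu(q)\frac{q(x_0)}{p(x_0)}\left(\frac{q(x_1)p(x_0)}{q(x_0)p(x_1)}\right)^{\alpha}.$$

For large $\alpha$, the comparison of this sum with its counterpart for $\nu$ is decided at an endpoint of the support of $\sigma$. Exchanging $x_0$ and $x_1$ gives the other endpoint. Thus a chain exists exactly when both Rényi divergences between the likelihoods of $\mathbb K$ are at least those of $\mathbb K'$ *for all sufficiently large orders*. In the large-sample version of Blackwell's order, by contrast, all orders count [17].

## 4. Measures of information

A *measure of information* is a real-valued function $I$ on signals. Within a joint credal set we write $I(Y)$ for $I(\mathbb K(X,Y))$. Consider two requirements:

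**Monotonicity:** $I(W,Y)\ge I(Y)$.

**Invariance:** $I(W,Y)=I(Y)$ whenever (1) holds.

Invariance is the weakest of the requirements that one could state with a standard concept, as all such concepts follow from (1). Together, the two requirements say that $I$ cannot increase in a step that satisfies (1). By Theorem 2,

$$\mathbb K'(X)=\mathbb K(X)\ \text{ and }\ H(\mathbb K')\subseteq\operatorname{ri}H(\mathbb K)\quad\Longrightarrow\quad I(\mathbb K')\le I(\mathbb K). \tag{6}$$

Example 1 already shows that no such measure extends Shannon's mutual information.

### 4.1. The chain rule and the value of information

Suppose a nonnegative conditional measure satisfies the chain rule

$$I(W,Y)=I(Y)+I(W|Y)$$

and vanishes under a standard concept. Then $I$ satisfies Monotonicity and Invariance. We would like $I(W|Y)$ to vanish *only* under independence.

Entropies for credal sets have received much attention [1]. For belief functions, Jiroušek and Kratochvíl [11] examined twenty-five entropies as bases for mutual information and found none fully adequate. In our setting all candidates can be excluded at once, with no assumption of continuity and no agreement with Shannon's measure. The last step of the proof is Debreu's argument against a utility for the lexicographic order [7].

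**Theorem 4.** *If $I$ satisfies Monotonicity and Invariance, then there is a precise positive distribution under which $X$ and $W$ are stochastically dependent given $Y$, and yet $I(W,Y)=I(Y)$. Hence no nonnegative real-valued conditional measure satisfies the chain rule and vanishes exactly under a standard concept.*

**Proof.** Take $p\in\Delta$ and $v\neq0$ such that $p\pm v\in\operatorname{ri}\Delta$. Let $Y$ and $W$ be independent and uniform on $\{-1,0,1\}$ and $\{-1,1\}$ respectively. For $t\in(0,1)$ put

$$\mathbb P_t(X|w,y)=\begin{cases}p+tyv&\text{if }y\ne0,\\ p+twv&\text{if }y=0.\end{cases}$$

Then $X$ and $W$ are dependent given $Y$, so (2) fails. The prior is $p$. Both $H(Y)$ and $H(W,Y)$ equal the segment from $p-tv$ to $p+tv$.

Let $a(t)\le b(t)$ be the values of $I(Y)$ and $I(W,Y)$ under $\mathbb P_t$. By (6), $b(s)\le a(t)$ whenever $s<t$. The open intervals $(a(t),b(t))$ are thus pairwise disjoint, and only countably many of them can be nonempty. For every other $t$ we have $a(t)=b(t)$. □

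A chain *inequality* remains possible. Let $J(W|Y)$ be the largest distance from a point of $\mathbb K(X|w,y)$ to the set $\mathbb K(X|y)$, over all $(w,y)$. It vanishes exactly under (2), and the triangle inequality gives $J(W,Y)\le J(Y)+J(W|Y)$.

Dropping numerical values does not restore the usual value of information. Given a prior credal set and $\varepsilon\in(0,1)$, $\gamma\in(0,1]$, let $\mathbb S_{\varepsilon,\gamma}$ be the signal produced by the following precise sensor. With probability $1-\varepsilon$, regardless of $X$, it stays silent. Otherwise it reports $X$, except that with probability $\gamma$ the report is replaced by a uniformly drawn value.

The hull of this signal does not depend on $\varepsilon$. As $\gamma\to0$, it contains points that converge to the vertices of $\Delta$. So for each signal $\mathbb K'$ with the same prior there is $\gamma$ such that

$$H(\mathbb K')\subseteq\operatorname{ri}H(\mathbb S_{\varepsilon,\gamma})\quad\text{for all }\varepsilon. \tag{7}$$

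**Proposition 2.** *Let $\succeq$ be a transitive preference among signals such that observing $(W,Y)$ is always weakly preferred to observing $Y$, with indifference under (1). Consider a finite decision problem about $X$ in which some precise signal has positive expected value of information. Then $\succeq$ does not coincide, on precise signals with that prior, with the ranking by expected utility.*

**Proof.** Let $\mathbb K'$ be that signal. The derivation of (6) uses only transitivity, so (7) gives $\mathbb S_{\varepsilon,\gamma}\succeq\mathbb K'$ for all $\varepsilon$. But the expected value of information of $\mathbb S_{\varepsilon,\gamma}$ tends to zero with $\varepsilon$. □

It is known that particular decision rules for credal sets violate Good's principle [9] that free information does no harm [3,12]. Proposition 2 applies to every transitive preference among signals that extends expected utility in such a problem. If it respects Good's principle, it must strictly prefer to observe some variable that is conditionally independent of $X$ in the sense of (1).

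### 4.2. Continuous measures

We now describe the measures that do exist. Continuity refers to the Hausdorff distance among signals with a fixed set of values.

**Theorem 5.** *A continuous measure $I$ satisfies Monotonicity and Invariance if and only if it depends only on the prior and the hull, and is nondecreasing in the hull for each prior. If such a measure is uniformly continuous for each set of values, then it depends only on the prior.*

**Proof.** The "if" part follows from (3). For the converse, suppose that $\mathbb K(X,Y)$ and $\mathbb K'$ have the same prior and $H(\mathbb K')\subseteq H(\mathbb K)$. Let $V$ take values $\pm1$. For small $\varepsilon\ge0$, let $\mathbb L_\varepsilon$ be the signal with observation $(Y,V)$ that consists of the distributions

$$\mathbb P(x,y)/2+v\,\tau(x),\qquad \mathbb P\in\mathbb K,\quad \max_x|\tau(x)|\le\varepsilon .$$

Its prior is $\mathbb K(X)$. For $\varepsilon>0$, the set $\mathbb L_\varepsilon(X|y,V=1)$ contains a neighborhood in $\Delta$ of each point of $\mathbb K(X|y)$. Hence $H(\mathbb K)\subseteq\operatorname{ri}H(\mathbb L_\varepsilon)$, and (6) gives $I(\mathbb K')\le I(\mathbb L_\varepsilon)$. By continuity and Invariance, $I(\mathbb L_\varepsilon)\to I(\mathbb L_0)=I(\mathbb K)$. So $I(\mathbb K')\le I(\mathbb K)$, which proves the first assertion.

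For the second assertion, let $I_0$ be the information of a constant observation with prior $\mathbb K'(X)$. Monotonicity, (6) and (7) give $I_0\le I(\mathbb K')\le I(\mathbb S_{\varepsilon,\gamma})$ for a fixed $\gamma$ and all $\varepsilon$. Invariance gives $I(\mathbb S_{\varepsilon,1})=I_0$. The distance between $\mathbb S_{\varepsilon,\gamma}$ and $\mathbb S_{\varepsilon,1}$ is at most $2\varepsilon$, so uniform continuity yields $I(\mathbb K')=I_0$. □

### 4.3. Additive measures

In this subsection all signals have the same precise prior $p$. The *product* of two precise signals observes both, independently given $X$. We write $\mathbb K^n$ for the product of $n$ copies of $\mathbb K$. Say that $I$ is *additive* if the information of a product of precise signals is the sum of their informations.

Let $\mathcal A$ be the compact set of vectors $\alpha=\mathbb I_x-r$, where $x$ is a value of $X$ and $r$ is a distribution on the remaining values. Define

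$$D_\alpha(\mathbb K)=\max_{q\in H(\mathbb K)}\sum_x\alpha(x)\log\frac{q(x)}{p(x)}=\max_{\mathbb P\in\mathbb K}\max_y\sum_x\alpha(x)\log\mathbb P(y|x). \tag{8}$$

To see the second equality, note that weighted geometric means are concave. The function being maximized over $H(\mathbb K)$ therefore has convex sublevel sets, and its maximum is attained at a posterior. Then use Bayes' rule and $\sum_x\alpha(x)=0$.

For precise signals these quantities are the logarithms of the "tropical" monotones of Farooq et al. [8]. Under ordinary garbling they are only a small part of the additive monotone measures, which also include Rényi and Kullback–Leibler divergences [8,10,17]. Here they are all that is left. The passage from large samples to an integral formula follows the strategy of Mu et al. [17].

**Theorem 6.** *A measure $I$ on signals with precise prior $p$ is additive and satisfies Monotonicity and Invariance if and only if there is a finite nonnegative Borel measure $\lambda$ on $\mathcal A$ such that, for all these signals,*

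$$I(\mathbb K)=\int_{\mathcal A}D_\alpha(\mathbb K)\,d\lambda(\alpha).$$

**Proof.** The "if" part follows from (3) and (8). For the converse, write $D(\mathbb K)$ for the continuous function $\alpha\mapsto D_\alpha(\mathbb K)$.

Strict inequalities: Let $\mathbb K$ and $\mathbb K'$ be precise, with $D(\mathbb K)\ge D(\mathbb K')+c$ for some $c>0$. Let $L$ and $L'$ be the convex hulls of their log-likelihood vectors $\log\mathbb P(y|\cdot)$. Fix $u\in L'$ and a value $x$. For each distribution $r$ on the other values,

$$\max_{v\in L}\,(\mathbb I_x-r)\cdot(v-u)\ge c .$$

By the minimax theorem, there is $v\in L$ with $(v-u)(x)-(v-u)(x')\ge c$ for all $x'\ne x$.

Every posterior $q$ of $(\mathbb K')^n$ is proportional to $p\,e^{nu}$ for some $u\in L'$. By rounding coefficients, each $nv$ with $v\in L$ differs in each coordinate by at most $B$ from a log-likelihood vector of $\mathbb K^n$, where $B$ depends only on $\mathbb K$. So for each $x$ there is a posterior $q^x$ of $\mathbb K^n$ such that

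$$E_{x'x}:=\frac{q^x(x')/q(x')}{q^x(x)/q(x)}\le e^{2B-nc}\quad\text{for }x'\neq x .$$

With $E_{xx}=1$, the matrix $E$ tends to the identity as $n$ grows, uniformly in $q$. For large $n$ it is invertible and $E^{-1}\mathbf 1$ has positive entries. Then $q$ is a strictly positive mixture of the linearly independent distributions $q^x$, so it is interior to $H(\mathbb K^n)$ in $\Delta$. Thus $H((\mathbb K')^n)\subseteq\operatorname{ri}H(\mathbb K^n)$. By (6) and additivity, $I(\mathbb K')\le I(\mathbb K)$.

Weak inequalities: Let $\mathbb K_0$ report $X$ with probability $1/2$ and a uniformly drawn value otherwise. Then $D(\mathbb K_0)$ is a positive constant. If $D(\mathbb K')\le D(\mathbb K)$, apply the previous part to $(\mathbb K')^n$ and to the product of $\mathbb K^n$ with $\mathbb K_0$. We obtain $nI(\mathbb K')\le nI(\mathbb K)+I(\mathbb K_0)$ for all $n$, so again $I(\mathbb K')\le I(\mathbb K)$.

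Representation for precise signals: The functions $(D(\mathbb K)-D(\mathbb K'))/n$, with $\mathbb K$ and $\mathbb K'$ precise, form a rational vector space that contains a positive constant. Assign to such a function the number $(I(\mathbb K)-I(\mathbb K'))/n$. By additivity and the previous part, this functional is well defined, rational-linear and monotone. It is therefore bounded in the supremum norm. It extends by continuity to a positive real-linear functional on the closure of the space, which contains the constants. By the Hahn–Banach theorem it extends to a positive functional on all continuous functions on $\mathcal A$. The Riesz representation theorem gives $\lambda$.

Imprecise signals: First, $p\in\operatorname{ri}H(\mathbb K)$. Indeed, $p$ is a strictly positive mixture of the posteriors of each member of $\mathbb K$. A face of $H(\mathbb K)$ that contains $p$ thus contains all posteriors.

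We can therefore find polytopes $Q^-,Q^+\subseteq\operatorname{ri}\Delta$, arbitrarily close to $H(\mathbb K)$, with

$$p\in\operatorname{ri}Q^-,\qquad Q^-\subseteq\operatorname{ri}H(\mathbb K),\qquad H(\mathbb K)\subseteq\operatorname{ri}Q^+ .$$

Writing $p$ as a strictly positive mixture of the vertices of $Q^\pm$, we obtain precise signals $\mathbb K^\pm$ with prior $p$ and hulls $Q^\pm$. By (6), $I(\mathbb K^-)\le I(\mathbb K)\le I(\mathbb K^+)$. As the polytopes approach $H(\mathbb K)$, the first expression in (8) shows that $D(\mathbb K^\pm)\to D(\mathbb K)$ uniformly. The formula for $\mathbb K$ follows. □

For binary $X$ the set $\mathcal A$ has two points. The measures in Theorem 6 are then the nonnegative combinations of the largest log-likelihood ratio in favor of $x_0$ and the largest one in favor of $x_1$.

## 5. Conclusion

We have examined concepts of independence for finite, closed, convex and positive credal sets from the point of view of data processing. Strong, Kuznetsov, epistemic, confirmational and type-5 independence are distinct concepts, but from a precise signal they all reach the same signals. They reach them in two steps, and what they preserve is only the prior and a bound on how extreme the posteriors can be.

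As a consequence, the graphoid properties of epistemic irrelevance do not come from any real-valued measure of information with a chain rule. Measures that satisfy Monotonicity and Invariance do exist, but the continuous ones are functions of the prior and the hull. For a precise prior, the additive ones are mixtures of worst-case log-likelihood ratios. To keep the usual data processing inequality one must leave the standard concepts, for instance by adopting complete independence.

Two boundary questions are left open. Theorem 2 does not decide the case where the initial signal is imprecise and the final hull touches the relative boundary of the initial one. Theorem 3 leaves a similar gap when logical constraints are allowed and $X$ has more than two values. Neither affects the results of Section 4.
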